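\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,mathtools}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Err}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title[Intervention Under An Arbitrary Prior With Independent Loans]{Intervention On Default Contagion Under An Arbitrary Prior With Independent Loans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a regulator who injects equity during a default cascade among $n$ banks and learns the network only as losses are written down. Loans have arbitrary sizes and independent debtors. Suppose first that the loans of each bank share one debtor distribution, a row of an otherwise arbitrary matrix $P$, and the same write-down delay laws. We approximate the optimal cost over all adapted policies by a static min--max program, in which every bank solves its own stopping problem at a systemic price. If the number and sizes of each bank's loans are bounded, and each loan is safe with probability bounded away from zero, the error is $O(\sqrt n\,\|P\|_F)$, and this order is sharp. An explicit policy achieves this accuracy: it covers any shortfall below a cap that rises during the cascade. No types, limiting degree distribution or stability condition are needed. Suppose next that every loan has its own debtor distribution. For bounded balance sheets, exponential delays and a prior of Frobenius norm $o(\sqrt n)$, we prove that deciding on each bank from its own write-downs alone is optimal up to $o(n)$.
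\end{abstract}

\keywords{default contagion, partial information, inhomogeneous random network, optimal stopping, systemic importance, generic chaining}

\maketitle
\tableofcontents

Important formulations and programs
\begin{center}
\begin{tabular}{|l|c|}
\hline
Formulation & Page\\ \hline\hline
Stochastic control problem \eqref{eq:SCP} & \pageref{eq:SCP}\\ \hline
Single bank equation \eqref{eq:SB} & \pageref{eq:SB}\\ \hline
Price program \eqref{eq:PP} & \pageref{eq:PP}\\ \hline
\end{tabular}
\end{center}

\part{Introduction}

\section{Introduction}

When a bank fails, its creditors lose money, and some of them may fail in turn. A regulator can interrupt this process by recapitalizing banks, but public money is costly, so it has to choose which banks to support. The right choice depends on who has lent to whom, which the regulator usually does not know. It has balance sheets and a statistical reconstruction of the network \cite{CSGG,GV}. The reconstruction makes some links far more likely than others, because of tiering, geography or business lines.

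Xu \cite{Xu} derived an explicit intervention policy for large networks in which all loans have the same size and borrowers are matched to lenders uniformly at random. Under uniform matching a single number measures the progress of the cascade, and the damage done by a failure depends only on how much the bank has borrowed. Under a general prior both facts are lost. Every bank faces its own stream of losses, every failure has its own consequences, and there may be no limiting system of differential equations to control. The problem is also not convex, since a small change in policy can decide whether a region of the network collapses.

We solve the problem, up to an error of optimal order, for a large class of such priors. The quantity that governs the error is the Frobenius norm of the prior, which is small when few individual links can be predicted.

The method has three steps. We give every bank its own clock, on which its losses arrive independently of the rest of the system. We then price the damage done by each failure, so that the problem splits into one stopping problem per bank. Finally we must rule out that an adaptive regulator does better by steering the clocks in response to the losses it sees. We bound this gain by the supremum of a family of martingales, indexed by all final default sets and all prices, and estimate the supremum by a Gaussian comparison.

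\section{Relations to previous literature}

The control of contagion with links revealed during the cascade was introduced by Amini, Minca and Sulem \cite{AMS15,AMS17}, who apply dynamic programming to stylized core--periphery networks. The closest work to ours is \cite{Xu}. It treats the configuration model with unit loans as $n\to\infty$. It optimizes over policies that depend on time and on the state of the affected bank, and it assumes stability of the terminal fixed point. Our information structure and objective come from these papers. Amini, Cao and Sulem \cite{ACS} consider a planner who intervenes on type-dependent random fractions of the links, again in the configuration model.

Cascades without intervention in weighted or inhomogeneous random networks are analyzed in \cite{ACM,DMPR}, and \cite{DMPR} derives capital requirements that are imposed before the shock. One-time bailouts are studied in \cite{JP} for a known network and in \cite{DVV} for diversified networks. Reinforcement learning is applied to observed dynamic networks in \cite{DGM}. We know of no earlier solution of the online problem for a general matrix of link probabilities.

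In stochastic control, Jackson and Lacker \cite{JL} give non-asymptotic bounds on the loss from using distributed controls under heterogeneous interactions. Their agents are diffusions coupled only through the cost, which is assumed convex or subject to a smallness condition. Here the dynamics themselves are coupled, the horizon is unbounded, and neither condition holds.

We borrow several ideas. Pricing a coupling constraint is the relaxation of Whittle \cite{Wh}. Our clocks adapt the construction of Sellke \cite{Se}. The Frobenius norm and the Gaussian width measure the error of mean-field approximations in \cite{BM,El}, and the cut norm comes from \cite{FK}. The main probabilistic tool is the comparison theorem of Talagrand \cite{Ta}.

\section{Contributions}

Debtors are independent across loans throughout. The first three contributions also assume that the loans of any one bank have the same debtor distribution and delay laws (Assumption \ref{as:hom}).

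\begin{enumerate}
\item We compare the optimal cost over all adapted policies with a static price program, for every finite system (Theorem \ref{thm:main}). For bounded loan books in which each loan is safe with probability bounded below, the error is $O(\sqrt n\,\|P\|_F)$. This order cannot be improved (Theorem \ref{thm:sharp}).

\item We give a policy that is optimal to the same accuracy and describe its structure (Theorem \ref{thm:structure}). For unit loans, the start time formula of \cite{Xu} holds for every $P$, with a horizon and a price specific to each bank. For unequal loans the principle that a rescued bank is never abandoned is false. What remains true is that the cap on support never falls.

\item The value of the program is Lipschitz in the expected amounts lent between groups of banks, even at a tipping point of the uncontrolled cascade. For bounded books and entries $P_{vw}=O(1/n)$, it can be found to within $\varepsilon n$ by a number of concave maximizations that does not grow with $n$ (Proposition \ref{prop:coarse}).

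\item Without Assumption \ref{as:hom} the order of the losses matters, and no formula that ignores the delays can hold. For bounded balance sheets, exponential delays and a prior of Frobenius norm $o(\sqrt n)$, we prove that the problem still decouples: watching other banks saves only $o(n)$ (Theorem \ref{thm:general}).
\end{enumerate}

Part \ref{part:model} describes the model. Part \ref{part:control} solves the problem of a single bank, states the main results and proves them. Part \ref{part:ex} gives two examples, and the appendix collects three probabilistic tools.

\part{Model Description and Dynamics}\label{part:model}

\section{Basic setup}

The banks are $[n]=\{1,\dots,n\}$. Bank $v$ owns a finite set $L_v$ of loans, and loan $\ell$ has size $a_\ell>0$. Write
\[
i_v=|L_v|,\qquad A_v=\sum_{\ell\in L_v}a_\ell .
\]
The debtor of loan $\ell$ is bank $w$ with probability $Q_{\ell w}$. With the remaining probability $1-\sum_wQ_{\ell w}$ the loan is \emph{safe}. For example, it may be collateralized or owed by an institution that cannot fail. Given that its debtor is $w$, the loan has a \emph{delay} with density $g_{\ell w}$ on $(0,\infty)$ and distribution function $G_{\ell w}$. The pairs (debtor, delay) are independent across loans. The regulator knows all parameters but not these pairs.

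\subsection{Initial condition}

After a shock, a known set $\mathcal D_0$ of banks fails at time $0$. Their assets play no role, so we take $L_v=\emptyset$ for $v\in\mathcal D_0$. Every other bank has equity $e_v\ge0$. Let $\tau_v\in[0,\infty]$ be the failure time of $v$.

\subsection{Dynamics}

A loan with debtor $w$ is \emph{written down} in full at time $\tau_w$ plus its delay. Until then it is \emph{outstanding}. The regulator observes every write-down and its debtor. Suppose that the owner of the loan $\ell$ is alive and has current equity $e$.
\begin{itemize}
\item If $a_\ell\le e$, its equity becomes $e-a_\ell$.
\item If $a_\ell>e$, it has a \emph{shortfall} $a_\ell-e$. The regulator either injects this amount, leaving equity zero, or lets the bank fail at once and for good.
\end{itemize}
A \emph{policy} $\mu$ makes these decisions from the observed history and an independent random seed. Let $I_v$ be the total injection into $v$, and let $X_v=\one\{\tau_v<\infty\}$. A unit of injection costs $K>0$ and the failure of $v$ costs $b_v>0$. The stochastic control problem is
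\begin{equation}
\tag{SCP}\label{eq:SCP}
V=\inf_\mu J(\mu),\qquad J(\mu)=\E\sum_v\,(KI_v+b_vX_v).
\end{equation}

\begin{rem}
Earlier or larger injections would not lower $V$. The regulator could record them in a ledger and pay only when a shortfall occurs, with the same failures and no more spending. The balance sheets of \cite{Xu} are the case $a_\ell=b_v=1$ and $e_v=c-1$, where $c$ is the number of losses that makes the bank fail.
\end{rem}

Define the \emph{clock} of loan $\ell$ by
\begin{equation}\label{eq:clock}
Y_\ell(t)=\sum_wQ_{\ell w}\,G_{\ell w}(t-\tau_w).
\end{equation}
It is continuous and nondecreasing, and it is determined by the failures before time $t$. Its final value is $Y_\ell(\infty)=\sum_wQ_{\ell w}X_w$. Let $N_\ell(t)$ be the indicator that $\ell$ has been written down by time $t$, and put
\[
\Lambda_\ell(t)=\int_0^t\bigl(1-N_\ell(s-)\bigr)\frac{dY_\ell(s)}{1-Y_\ell(s)} .
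\]

\begin{lem}\label{lem:clock}
Under any policy, the observed history has the same law as in the following construction. The loans carry independent uniform \emph{marks} $U_\ell\in(0,1)$. Loan $\ell$ is written down at the first time $t$ with $Y_\ell(t)=U_\ell$, and its debtor $w$ is then drawn with probability proportional to $Q_{\ell w}g_{\ell w}(t-\tau_w)$.

Moreover, each $N_\ell-\Lambda_\ell$ is a martingale in the regulator's filtration, and no two $N_\ell$ jump together.
\end{lem}

\begin{proof}
Condition on the seed. A history up to time $t$ is a list of triples $(\ell,t_\ell,w_\ell)$. It determines all failure times up to $t$, and each of these is $0$ or a listed time. By induction along the list, the history occurs exactly when two conditions hold: every listed loan has debtor $w_\ell$ and delay $t_\ell-\tau_{w_\ell}$, and no other loan has a debtor $w$ and a delay at most $t-\tau_w$. By independence, its density is
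\[
\prod_{\ell\text{ listed}}Q_{\ell w_\ell}\,g_{\ell w_\ell}(t_\ell-\tau_{w_\ell})
\prod_{\ell\text{ not listed}}\bigl(1-Y_\ell(t)\bigr).
\]
In the construction, the history occurs when $U_\ell=Y_\ell(t_\ell)$ and $w_\ell$ is drawn for every listed loan, and $U_\ell>Y_\ell(t)$ for the others. Since $Y_\ell'(t)=\sum_wQ_{\ell w}g_{\ell w}(t-\tau_w)$, this gives the same density. In both cases the change of variables is triangular in chronological order. The displayed density is the likelihood of a point process in which an outstanding loan has intensity $Y_\ell'/(1-Y_\ell)$, which proves the last assertion.
\end{proof}

\part{The Decoupled Control Problem}\label{part:control}

\section{Assumptions and definitions}

The following assumption is in force everywhere in this part except in Theorem \ref{thm:general} and its proof.

\begin{assumption}[Homogeneous loan books]\label{as:hom}
For every bank $v$, the quantities $Q_{\ell w}$ and $g_{\ell w}$ are the same for all $\ell\in L_v$. We write $P_{vw}$ for the common value of $Q_{\ell w}$, with $P_{vw}=0$ if $L_v=\emptyset$.
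\end{assumption}

The sizes of the loans remain arbitrary, and the rows of $P$ need not be related to each other. All loans of $v$ share one clock $Y_v$, and $Y_v(\infty)=(PX)_v$. Let
\[
\rho_v=\sum_wP_{vw},\qquad \|P\|_F^2=\sum_{v,w}P_{vw}^2 .
\]

\begin{defn}
The \emph{error scale} of the system is
\[
\Err=\sum_w\Bigl(\sum_vi_vA_v^2P_{vw}^2\Bigr)^{1/2}
+\sum_vA_v\Bigl(\sum_w(1+i_w)P_{vw}^2\Bigr)^{1/2}.
\]
\end{defn}

If $i_v\le d$ and $a_\ell\le1$ for all banks and loans, where $d\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:errbound}
\Err\le3d^{3/2}\sqrt n\,\|P\|_F .
\end{equation}
If also $P_{vw}\le1/k$ for all $v,w$, then $\|P\|_F^2\le n/k$ and $\Err\le3d^{3/2}n/\sqrt k$.

\section{The control problem of a single bank}

Fix $v\notin\mathcal D_0$ and drop it from the notation. While the bank is alive, its equity is determined by its set $S\subseteq L$ of outstanding loans. The equity, and the shortfall caused by writing down $\ell\in S$, are
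\[
e(S)=\Bigl(e-\sum_{k\in L\setminus S}a_k\Bigr)^+,\qquad z(S,\ell)=\bigl(a_\ell-e(S)\bigr)^+ .
\]

\begin{defn}
Fix a \emph{horizon} $u\in[0,1]$, a set $S\subseteq L$ and a \emph{price} $\pi>0$. The loans in $S$ carry independent uniform marks. Those with mark at most $u$ are written down in increasing order of their marks, and each mark is seen at its write-down. At a shortfall $z>0$, one either pays $Kz$ and continues, or pays $\pi$ and stops, in which case the bank fails. Let $F(u,S;\pi)$ be the least expected payment, and put
\[
\Delta_\ell(u,S;\pi)=\min\bigl\{Kz(S,\ell)+F(u,S\setminus\ell;\pi),\ \pi\bigr\}-F(u,S;\pi),\qquad \ell\in S.
\]
\end{defn}

\begin{lem}\label{lem:reg}
The function $F$ takes values in $[0,\pi]$ and has the following properties.
\begin{enumerate}
\item It is nondecreasing, concave and $1$-Lipschitz in $\pi$.
\item It is nondecreasing and $KA$-Lipschitz in $u$.
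\item If $e(S)=0$ and $S'\subseteq S$, then $F(u,S';\pi)\le F(u,S;\pi)$.
\end{enumerate}
Consequently
\begin{equation}\label{eq:lip}
|\Delta_\ell(u,S;\pi)-\Delta_\ell(u',S;\pi')|\le2KA|u-u'|+2|\pi-\pi'| .
\end{equation}
\end{lem}

\begin{proof}
Stopping at the first shortfall costs at most $\pi$. The cost of a fixed rule is affine in $\pi$, with slope equal to its failure probability. This gives (1).

Let $u<u'$. A rule for horizon $u'$ costs no more when it is cut off at $u$. A rule for horizon $u$, extended by covering all later shortfalls, costs at most $KA(u'-u)$ more. This gives (2).

For (3), simulate the loans of $S\setminus S'$ and follow a rule for $S$. If that rule stops at a simulated loan, stop at the next real write-down, if there is one. The payment is never larger.
\end{proof}

When the marks have been inspected up to $s$ and the horizon is $y$, an outstanding loan will be lost with probability $(y-s)/(1-s)$. Let $S_s$ be the set of loans with mark above $s$. Let $\alpha_s$ be the indicator that the bank has not failed before $s$, and let
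\[
\nu_\ell(ds)=\one\{U_\ell\in ds\}-\one\{s\le U_\ell\}\frac{ds}{1-s}.
\]

\begin{lem}\label{lem:path}
For $0\le u<1$,
\begin{equation}
\tag{SB}\label{eq:SB}
(1-u)\,\partial_uF(u,S;\pi)=\sum_{\ell\in S}\Delta_\ell(u,S;\pi),\qquad F(0,S;\pi)=0 .
\end{equation}
Take any horizon $y\in[0,1]$, any distinct marks in $(0,1)$ and any decisions. Then the injection $I$ and the failure indicator $X$ satisfy
\begin{equation}\label{eq:path}
KI+\pi X\ \ge\ F(y,L;\pi)+\sum_{\ell\in L}\int_{(0,y]}\alpha_s\,
\Delta_\ell\Bigl(\frac{y-s}{1-s},S_{s-};\pi\Bigr)\nu_\ell(ds).
\end{equation}
Equality holds if every decision attains the minimum in $\Delta_\ell$, and every rule with this property is optimal.
\end{lem}

\begin{proof}
In the variable $h=-\log(1-u)$, the system \eqref{eq:SB} is autonomous and globally Lipschitz. Let $\tilde F$ be its solution and $\tilde\Delta_\ell$ the corresponding differences. Since $\tilde\Delta_\ell\le\pi-\tilde F$, we have $\tilde F\le\pi$. So when there is no shortfall, the forced decision to continue attains the minimum.

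Let $y<1$. Consider the payment made up to $s$, plus $\tilde F(\frac{y-s}{1-s},S_s;\pi)$ if the bank is alive. This quantity starts at $\tilde F(y,L;\pi)$ and ends at $KI+\pi X$. Between write-downs its derivative is $-\alpha_s(1-s)^{-1}\sum_{\ell\in S_s}\tilde\Delta_\ell$. At the write-down of $\ell$ it jumps by at least $\alpha_s\tilde\Delta_\ell$, with equality for a minimizing decision. This proves \eqref{eq:path} for $\tilde F$, and the argument applies to any initial set.

For nonanticipating decisions the integrals have mean zero. Hence $\tilde F=F$ on $[0,1)$, and minimizing rules are optimal.

By Lemma \ref{lem:reg}(2), letting $u\uparrow1$ in \eqref{eq:SB} gives $\sum_{\ell\in S}\Delta_\ell(1,S;\pi)=0$. For $y=1$ all loans are eventually written down, and $F(1,\emptyset;\pi)=0$, so the same computation applies.
\end{proof}

Suppose that a shortfall $z>0$ occurs at mark $s\le y$ and leaves the set $S$ outstanding. Its \emph{cap} is
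\begin{equation}\label{eq:cap}
\kappa=\frac1K\Bigl(\pi-F\Bigl(\frac{y-s}{1-s},S;\pi\Bigr)\Bigr).
\end{equation}
The \emph{lenient rule} covers the shortfall exactly when $z\le\kappa$, and the \emph{strict rule} exactly when $z<\kappa$. Both are optimal by Lemma \ref{lem:path}.

\begin{lem}\label{lem:mix}
Let $x$ be a supergradient of $F(y,L;\cdot)$ at $\pi$. Then a suitable initial coin toss between the lenient and the strict rule gives an optimal rule with failure probability $x$.
\end{lem}

\begin{proof}
The failure probability of an optimal rule is a supergradient. The marks determine the finitely many shortfalls $z_k$ that the bank meets if it is kept alive, and their caps $\kappa_k(\pi)$. The caps are continuous and nondecreasing in $\pi$ by Lemma \ref{lem:reg}(1).

Under the lenient rule the bank fails exactly when $z_k>\kappa_k(\pi)$ for some $k$. The probability of this event is right-continuous in $\pi$, so it equals the right derivative of $F(y,L;\cdot)$. Under the strict rule it fails exactly when $z_k\ge\kappa_k(\pi)$ for some $k$. This probability is left-continuous, so it equals the left derivative. Every supergradient lies between the two.
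\end{proof}

\section{Main results}

\subsection{Contagion process with homogeneous loan books}

Put $W_v(y,\pi)=F_v(y,L_v;\pi)$ for $v\notin\mathcal D_0$, and $W_v(y,\pi)=\pi$ for $v\in\mathcal D_0$. For $p$ in the box $\mathcal K=\prod_v[0,KA_v]$, define the prices
\[
\pi_w(p)=b_w+\sum_vP_{vw}\,p_v .
\]

\begin{defn}
The \emph{price program} is
\begin{equation}
\tag{PP}\label{eq:PP}
V^*=\min_{y\in[0,1]^n}\Phi(y),\qquad
\Phi(y)=\max_{p\in\mathcal K}\sum_v\Bigl[W_v\bigl(y_v,\pi_v(p)\bigr)-p_vy_v\Bigr].
\end{equation}
\end{defn}

Here $y_v$ is the planned probability that a loan of $v$ is lost, and $p_v$ is the cost assigned to raising it. The delay laws do not appear.

Fix $y$, let $p$ attain the maximum, and write $\pi=\pi(p)$. The maximand is concave in a neighborhood of $\mathcal K$. By the first-order condition, there are supergradients $x_v\in[0,1]$ of $W_v(y_v,\cdot)$ at $\pi_v$ such that $\langle p'-p,Px-y\rangle\le0$ for all $p'\in\mathcal K$. Equivalently,
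\begin{equation}\label{eq:slack}
\langle p,Px-y\rangle=K\sum_vA_v\bigl((Px)_v-y_v\bigr)^+ .
\end{equation}

\begin{defn}
A \emph{cap policy} $\mu^y$ gives each bank $v\notin\mathcal D_0$ the rule of Lemma \ref{lem:mix} for $(y_v,\pi_v,x_v)$, with independent coins. At a shortfall of $v$ at time $t$, it applies this rule with $s=Y_v(t)$ if $Y_v(t)\le y_v$. If $Y_v(t)>y_v$, the cap is infinite and the shortfall is covered.
\end{defn}

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, under Assumption \ref{as:hom}, for all $\delta\in(0,1)$ and $y\in[0,1]^n$,
\begin{align}
V&\ge V^*-C\,\frac{\sqrt{\log(\ee/\delta)}}{\delta}\,K\Err-K\sum_vA_v(\rho_v+\delta-1)^+,\label{eq:lower}\\
J(\mu^y)&\le\Phi(y)+2K\Err .\label{eq:upper}
\end{align}
In particular, let $y^*$ minimize $\Phi$.
\begin{enumerate}
\item If $i_v\le d$, $a_\ell\le1$ and $\rho_v\le1-\delta$ for all banks and loans, then $|V-V^*|$ and $J(\mu^{y^*})-V$ are at most
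\[
C_\delta\,Kd^{3/2}\sqrt n\,\|P\|_F ,
\]
where $C_\delta$ depends only on $\delta$.
\item With no condition on the $\rho_v$, both quantities are $o(n)$ along any sequence of systems with $K$ fixed, $\sum_vA_v=O(n)$ and $\Err=o(n)$.
\end{enumerate}
\end{thm}

The next theorem describes the policy and the prices.

\begin{thm}\label{thm:structure}
Under Assumption \ref{as:hom} the following hold.
\begin{enumerate}
\item Under a cap policy, the successive caps of a bank are nondecreasing. A bank that has been rescued can fail only at a shortfall strictly larger than every shortfall covered for it before.

\item Suppose that $v$ has unit loans and integer equity. Then a cap policy never abandons $v$ after a rescue. Consider a shortfall with $s=Y_v(t)\le y_v$ that leaves $r$ loans outstanding. It is covered if
\[
K\Bigl(1+r\,\frac{y_v-s}{1-s}\Bigr)<\pi_v ,
\]
and it is not covered if the reverse strict inequality holds. For $K<\pi_v<K(1+r)$, the displayed condition is
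\begin{equation}\label{eq:start}
s>1-(1-y_v)\frac{rK}{(r+1)K-\pi_v}.
\end{equation}

\item There are a minimizer $y$ and a corresponding maximizer $p$ in \eqref{eq:PP} such that
\[
p_v=\partial_yW_v\bigl(y_v,\pi_v(p)\bigr)\quad\text{whenever }0<y_v<1 .
\]
\end{enumerate}
\end{thm}

The order of the error in Theorem \ref{thm:main}(1) is attained over the whole range from $\|P\|_F^2\asymp1$ to $\|P\|_F^2\asymp n$.

\begin{thm}\label{thm:sharp}
There is $c_0>0$ with the following property. For every $k\ge1$ and every $n$ divisible by $3k$, there is a system satisfying Assumption \ref{as:hom}, with exponential delays and
\[
i_v\le1,\quad a_\ell=b_v=1,\quad \rho_v\le\tfrac12,\quad K=\tfrac54,\quad \|P\|_F^2=\frac n{8k},
\]
in which $V^*$ and the cost of every cap policy are at least $V+c_0\sqrt n\,\|P\|_F$.
\end{thm}

The program depends only on coarse features of the prior.

\begin{prop}\label{prop:coarse}
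Under Assumption \ref{as:hom} the following hold.
\begin{enumerate}
\item For two priors $P$ and $P'$, with all other parameters equal,
\[
|V^*(P)-V^*(P')|\le K\max_{H,H'\subseteq[n]}\Bigl|\sum_{v\in H,\,w\in H'}A_v(P_{vw}-P'_{vw})\Bigr| .
\]
\item The function $\Phi$ has a minimizer of the form $Px$ with $x\in[0,1]^n$.
\item Let $i_v\le d$, $a_\ell\le1$ and $\gamma\in(0,1]$. There is a set of at most $(3/\gamma)^{\|P\|_F^2/\gamma^2}$ points, determined by $P$ and $\gamma$, on which the minimum of $\Phi$ is at most $V^*+2Kd\gamma n$.
\end{enumerate}
\end{prop}

\subsection{Contagion process with general loan books}

We now drop Assumption \ref{as:hom}. A bank's large loans may then, for example, go to the core and its small loans to the periphery. Call a policy \emph{local} if its decisions on each bank depend only on which of that bank's loans have been written down, at what times, and on a private random seed. The seeds are independent across banks.

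\begin{thm}\label{thm:general}
For all $d\ge1$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds for every $n$. Suppose that all delays are exponential with mean one, that all the numbers $K$, $a_\ell$, $b_v$, $i_v$ and $\sum_\ell Q_{\ell w}$ are at most $d$, and that
\[
\sum_{\ell,w}Q_{\ell w}^2\le\eta n .
\]
Then some local policy has cost at most $V+\varepsilon n$.
\end{thm}

\subsection{Discussion and summary}

The following comments concern homogeneous loan books.

\begin{enumerate}
\item \emph{The uniform case.} Take unit loans, $b_v=1$ and $P_{vw}=j_w/m$, where $m=\sum_vi_v=\sum_wj_w$. This is the analogue of the configuration model in which $j_w$ is an expected out degree. By Proposition \ref{prop:coarse}(2) one horizon serves all banks, and $\pi_w=1+j_w\sum_vp_v/m$ is affine in $j_w$. With $r=i-c$, formula \eqref{eq:start} becomes the start time of \cite{Xu}. Under the moment condition $\sum_v(i_v^2+j_v^2)=O(n)$ of that paper, $\Err=O(n^{3/4})$.

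\item \emph{Systemic importance.} For a general prior, the out degree gives way to a nonlinear centrality. When the creditors' horizons are interior, Theorem \ref{thm:structure}(3) reads
\[
\pi_w=b_w+\sum_vP_{vw}\,\partial_yW_v(y_v,\pi_v).
\]
A bank is important when its likely creditors find further losses expensive, given their own importance and the option to rescue them.

\item \emph{Tipping points.} No stability condition is needed, because a cap policy protects every bank whose clock runs past the plan. A fluctuation is then paid for once and cannot spread.

\item \emph{Data.} By Proposition \ref{prop:coarse}(1), two reconstructions that nearly agree on the lending between all groups of banks give nearly the same $V^*$. They may disagree on every individual link.
\end{enumerate}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We work in the construction of Lemma \ref{lem:clock}. The loans of a bank share a clock, so they are written down in the order of their marks. At the write-down of $\ell\in L_v$ we have $Y_v(t)=U_\ell$.

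\begin{proof}[Proof of the upper bound \eqref{eq:upper}]
Run the rule of bank $v$ on its own marks up to the horizon $y_v$. Let $\xi_v$ be the resulting failure indicator and $\hat I_v$ the resulting injection. For $v\in\mathcal D_0$ put $\xi_v=1$ and $\hat I_v=0$. The $\xi_v$ are independent with means $x_v$, and $\E(K\hat I_v+\pi_v\xi_v)=W_v(y_v,\pi_v)$. By \eqref{eq:slack},
\begin{equation}\label{eq:planned}
\E\sum_v(K\hat I_v+b_v\xi_v)=\Phi(y)-\langle p,Px-y\rangle
=\Phi(y)-K\sum_vA_v\bigl((Px)_v-y_v\bigr)^+ .
\end{equation}

Under $\mu^y$, the decisions at marks up to $y_v$ are those of the rule, and no failure occurs at a later mark. Hence $X_v\le\xi_v$ for every $v$, and
\[
Y_v(\infty)\le Z_v\coloneqq P_{vv}+\sum_{w\ne v}P_{vw}\xi_w .
\]
It follows that
\[
I_v\le\hat I_v+\sum_{\ell\in L_v}a_\ell\one\{y_v<U_\ell\le Z_v\}.
\]
The variable $Z_v$ is independent of the marks of $v$, so the last sum has mean at most $A_v\E(Z_v-y_v)^+$. Put $\sigma_v=(\sum_wP_{vw}^2)^{1/2}$. Then $\E Z_v\le(Px)_v+\sigma_v$ and $\operatorname{Var}Z_v\le\sigma_v^2$, so
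\[
\E(Z_v-y_v)^+\le\bigl((Px)_v-y_v\bigr)^++2\sigma_v .
\]
Together with \eqref{eq:planned}, this gives $J(\mu^y)\le\Phi(y)+2K\sum_vA_v\sigma_v\le\Phi(y)+2K\Err$.
\end{proof}

\begin{proof}[Proof of the lower bound \eqref{eq:lower}]
Fix any policy.

\emph{Step 1: a family of martingales.} For deterministic $x\in\{0,1\}^n$ and $p\in\mathcal K$, put $y_v(x)=\min\{(Px)_v,1-\delta\}$. Let $S_v(t)$ be the set of outstanding loans of $v$ at time $t$. For $\ell\in S_v(t-)$ define
\[
\varphi_\ell^{x,p}(t)=\one\{t\le\tau_v,\ Y_v(t)\le1-\delta\}\;
\Delta_\ell\Bigl(\frac{(y_v(x)-Y_v(t))^+}{1-Y_v(t)},\,S_v(t-);\,\pi_v(p)\Bigr),
\]
and let $\varphi_\ell^{x,p}(t)=0$ after the write-down of $\ell$. These processes are bounded and predictable. Therefore
\[
M(x,p)=\sum_\ell\int_0^\infty\varphi_\ell^{x,p}\,d(N_\ell-\Lambda_\ell)
\]
has mean zero. The integrals are defined path by path, and $M$ is continuous in $p$.

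\emph{Step 2: a pathwise bound on the cost.} Let $X$ be the realized failure vector and $y=y(X)$. Almost surely the marks are distinct and none equals one of the finitely many numbers $y_v(x)$. Bank $v$ then experiences all write-downs with marks up to $y_v$.

Inequality \eqref{eq:path} is deterministic, so we may apply it with the random horizon $y_v$ and with all prices at once. Injections and failures at later marks only increase its left side. The substitution $s=Y_v(t)$ turns $\nu_\ell(ds)$ into $d(N_\ell-\Lambda_\ell)(t)$. Summing over the banks gives, for all $p\in\mathcal K$,
\[
\sum_v\bigl(KI_v+\pi_v(p)X_v\bigr)\ge\sum_vW_v\bigl(y_v,\pi_v(p)\bigr)+M(X,p).
\]
Now $\sum_v\pi_v(p)X_v=\sum_vb_vX_v+\langle p,PX\rangle$, and $(PX)_v-y_v\le(\rho_v+\delta-1)^+$. Choose $p$ to attain $\Phi(y)$ and use $\Phi(y)\ge V^*$. We obtain
\begin{equation}\label{eq:pathcost}
\sum_v(KI_v+b_vX_v)\ge V^*-K\sum_vA_v(\rho_v+\delta-1)^+-\sup_{x,p}\bigl(-M(x,p)\bigr).
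\end{equation}

\emph{Step 3: the increments are sub-Gaussian.} Embed the indices in $\mathbb R^{2n}$ by
\[
\theta(x,p)=\Bigl(\bigl(\delta^{-1}KA_v\sqrt{i_v}\,(Px)_v\bigr)_v\,,\ \bigl(\sqrt{i_w}\,(P^\top p)_w\bigr)_w\Bigr).
\]
The integrands vanish unless $1-Y_v(t)\ge\delta$. So \eqref{eq:lip} gives, for $\ell\in L_v$,
\[
|\varphi_\ell^{x,p}-\varphi_\ell^{x',p'}|\le c_\ell\coloneqq
\frac{2KA_v}{\delta}\bigl|(P(x-x'))_v\bigr|+2\bigl|(P^\top(p-p'))_v\bigr| ,
\]
and $\sum_\ell c_\ell^2\le8\|\theta(x,p)-\theta(x',p')\|_2^2$. While $Y_v\le1-\delta$, the compensator $\Lambda_\ell$ grows by at most $\log(1/\delta)$. By Lemma \ref{lem:exp}, for all real $\lambda$,
\[
\E\exp\bigl(\lambda(M(x,p)-M(x',p'))\bigr)\le
\exp\bigl(4\lambda^2\log(\ee/\delta)\,\|\theta(x,p)-\theta(x',p')\|_2^2\bigr).
\]
This bound does not depend on the policy.

\emph{Step 4: Gaussian comparison.} Let $(\zeta,\zeta')$ be a standard Gaussian vector in $\mathbb R^{2n}$. Since $\theta$ is linear, we can maximize one coordinate at a time:
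\begin{align*}
\sup_{x,p}\langle(\zeta,\zeta'),\theta(x,p)\rangle
={}&\frac K\delta\sum_w\Bigl(\sum_v\zeta_vA_v\sqrt{i_v}\,P_{vw}\Bigr)^+\\
&+K\sum_vA_v\Bigl(\sum_w\zeta'_w\sqrt{i_w}\,P_{vw}\Bigr)^+ .
\end{align*}
The mean of the right side is at most $K\Err/\delta$. By Lemma \ref{lem:tal},
\[
\E\sup_{x,p}\bigl(-M(x,p)\bigr)\le C\sqrt{\log(\ee/\delta)}\;K\Err/\delta .
\]
Taking expectations in \eqref{eq:pathcost} proves \eqref{eq:lower}.
\end{proof}

Statement (1) follows from the two bounds, the inequality $V\le J(\mu^{y^*})$ and \eqref{eq:errbound}. For (2), the last term of \eqref{eq:lower} is at most $K\delta\sum_vA_v$ in absolute value. Let $n\to\infty$ and then $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:structure}}

\begin{proof}
(1) After the first shortfall the equity is zero. From one shortfall to the next, $(y_v-s)/(1-s)$ does not increase and the outstanding set shrinks. By Lemma \ref{lem:reg}, the cap \eqref{eq:cap} does not decrease.

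Suppose that $z$ is covered at cap $\kappa$ and a later $z'$ is refused at cap $\kappa'$. Under the lenient rule, $z\le\kappa\le\kappa'<z'$. Under the strict rule, $z<\kappa\le\kappa'\le z'$.

(2) All shortfalls equal one, so (1) excludes abandonment. Write $F(u,r)$ for the value at zero equity with $r$ outstanding loans. We must show that $K+F(u,r)-\pi$ has the same sign as $K(1+ru)-\pi$.

If $K(1+ru)\le\pi$, substitution shows that $Kr'u'$ solves \eqref{eq:SB} for $r'\le r$ and $u'\le u$. Hence $F(u,r)=Kru$.

Suppose that $K(1+ru)>\pi$. The case $K>\pi$ is immediate. Otherwise $r\ge1$, and there is $u_0<u$ with $K(1+ru_0)=\pi$. By the previous case, $F(u_0,r)=Kru_0$, and \eqref{eq:SB} gives $\partial_uF(u_0,r)=Kr>0$. Since $F$ is nondecreasing, $K+F(u,r)>\pi$. Solving the resulting condition for $s$ gives \eqref{eq:start}.

(3) Subtract $\epsilon\|p\|_2^2$ from the maximand in \eqref{eq:PP}, and call the resulting maximum $\Phi_\epsilon(y)$. The maximizer is now unique. By \eqref{eq:SB}, the derivative $\partial_yW_v$ is jointly continuous on $[0,1)\times(0,\infty)$. So for $0<y_v<1$, the envelope theorem gives $\partial\Phi_\epsilon/\partial y_v=\partial_yW_v-p_v$, evaluated at the maximizer.

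Let $y^\epsilon$ minimize $\Phi_\epsilon$, with maximizer $p^\epsilon$, and let $(y,p)$ be a limit point as $\epsilon\downarrow0$. By uniform convergence, $y$ minimizes $\Phi$ and $p$ attains $\Phi(y)$. If $0<y_v<1$, the partial derivative vanishes at $y^\epsilon$ far enough along the subsequence. The identity passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
The system consists of $n/(3k)$ disjoint blocks. A block has $k$ initially failed banks, $k$ \emph{middle} banks and $k$ \emph{end} banks. Each middle or end bank has zero equity and one unit loan, whose delay is exponential with mean one.
\begin{itemize}
\item The debtor of a middle bank is each initially failed bank of the block with probability $1/(2k)$.
\item The debtor of an end bank is each initially failed or middle bank of the block with probability $1/(4k)$.
\end{itemize}
A block contributes $\frac14+\frac18$ to $\|P\|_F^2$, so $\|P\|_F^2=n/(8k)$.

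Take $p_v=\frac54$ for middle banks and $p_v=1$ for end banks. The prices are then $1$ for end banks, $\frac54$ for middle banks and $\frac{15}8$ for initially failed banks. For middle and end banks, $W_v(y_v,\pi_v)=y_v\min\{K,\pi_v\}=p_vy_v$. Thus $\Phi(y)\ge\frac n3\cdot\frac{15}8=\frac{5n}8$ for every $y$.

Under a cap policy, the decisions on middle banks are independent of the loans of the end banks. A rescue of a middle bank costs $\frac54$. Its failure costs $1$ and hits on average $\frac14$ of an end bank, and each end bank that is hit costs at least $1$. So the expected cost of a block is at least
\[
k+\frac k4+\frac k2\cdot\frac54=\frac{15k}8 ,
\]
and the total is at least $5n/8$. Rescuing all middle banks and no end bank costs exactly this amount.

We improve on the last policy as follows. Follow it until time $1$. Let $N$ be the number of loans of the end banks of a block that are then outstanding. It is binomial with parameters $k$ and $q=1-(1-\ee^{-1})/4$. If $N<kq$, rescue no further middle bank of the block.

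Given $N$, the expected number of loans to a given middle bank is $N/(4kq)$. So each refused rescue saves $(kq-N)/(4kq)$ on average. The write-downs of the middle banks are independent of the loans of the end banks, and on average $k/(2\ee)$ of them come after time $1$. The saving per block is therefore
\[
\frac1{8\ee q}\,\E(kq-N)^+\ge c_1\sqrt k .
\]
Such a constant $c_1>0$ exists because $\E(kq-N)^+/\sqrt k$ is positive for every $k$ and has a positive limit by the central limit theorem. Hence $V\le\frac{5n}8-\frac{c_1n}{3\sqrt k}$, while $\sqrt n\,\|P\|_F=n/\sqrt{8k}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coarse}}

\begin{proof}
(1) Fix $y$ and $p$, and let $\pi,\pi'$ be the prices under $P,P'$. Let $x_v\in[0,1]$ be a supergradient of $W_v(y_v,\cdot)$ at $\pi_v$. By concavity,
\[
\sum_vW_v(y_v,\pi_v')\le\sum_vW_v(y_v,\pi_v)+\langle p,(P'-P)x\rangle .
\]
The last term is bilinear, so it is largest at a vertex of $\mathcal K\times[0,1]^n$. There it is at most the stated bound. Exchanging $P$ and $P'$ completes the proof.

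(2) Let $y$ minimize $\Phi$. Take the associated $x$ and single bank rules, and extend each rule by covering all shortfalls beyond $y_v$. Let $x_v(s)$ be the failure probability of the extended rule at horizon $s$, and let $C_v(s)$ be its expected value of $KI+b_vX$. Both are nondecreasing in $s$.

Put $y_v'=\max\{y_v,(Px)_v\}$. Then $x_v(y_v')=x_v$, and \eqref{eq:planned} gives $\sum_vC_v(y_v')\le\Phi(y)$. The monotone map $s\mapsto P(x_w(s_w))_w$ sends $\prod_v[0,y_v']$ into itself. By Tarski's theorem it has a fixed point $y''$ there. Using the extended rules as candidates, we get for every $p$
\[
\sum_v\bigl[W_v(y_v'',\pi_v(p))-p_vy_v''\bigr]\le\sum_vC_v(y_v'')\le\Phi(y).
\]
So $y''$ is a minimizer of the required form.

(3) The left singular vectors of $P$ with singular value at least $\gamma$ span a space of dimension $r\le\|P\|_F^2/\gamma^2$. The minimizer in (2) has norm at most $\sqrt n$ and lies within $\gamma\sqrt n$ of this space. Take a $\gamma\sqrt n$-net, with at most $(3/\gamma)^r$ points, of the ball of radius $\sqrt n$ in the space, and project it onto $[0,1]^n$. One of the resulting points is within Euclidean distance $2\gamma\sqrt n$ of the minimizer, hence within $\ell^1$ distance $2\gamma n$. By Lemma \ref{lem:reg}(2), $\Phi$ is $Kd$-Lipschitz for the $\ell^1$ distance.
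\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
We may assume $\eta\le1$. The constants $R,R_0,R_1,\dots$ depend only on $d$ and $\varepsilon$. There are at most $dn$ loans.

\emph{Step 1: a finite horizon.} Take a policy with cost at most $V+\varepsilon n$. Call a loan \emph{pending} if it is outstanding and its debtor has failed. A loan is pending for an expected time of at most one. So there is a deterministic $T\le1/\varepsilon$ at which the expected number of pending loans is at most $\varepsilon dn$.

Call a policy \emph{stopped} if it covers all shortfalls after time $T$. For such a policy, let $\mathcal C_v$ be the cost incurred on bank $v$ during $[0,T+1]$, plus a surcharge $Ka_\ell$ for every loan of $v$ that is written down in $(T,T+1]$ while $v$ is alive. Put $\mathcal C=\sum_v\mathcal C_v$.

Only loans pending at $T$ are written down later, and each is written down by $T+1$ with probability $1-\ee^{-1}>\frac12$. The expected surcharge therefore dominates the expected cost after $T+1$. Thus $J\le\E\,\mathcal C$ for every stopped policy. Let $\mu_0$ be the stopped version of the policy chosen above. It satisfies
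\begin{equation}\label{eq:stopped}
\E_{\mu_0}\mathcal C\le V+(1+2d^3)\varepsilon n .
\end{equation}

\emph{Step 2: local policies against a forecast.} Put $B_\ell(t)=\sum_wQ_{\ell w}\one\{\tau_w\le t\}$. For exponential delays, \eqref{eq:clock} gives $Y_\ell'=B_\ell-Y_\ell$ with $Y_\ell(0)=0$. An outstanding loan therefore has intensity
\[
\lambda_\ell=\frac{B_\ell-Y_\ell}{1-Y_\ell}\in[0,1].
\]
A \emph{forecast} is a deterministic family $\bar B$ of nondecreasing functions $\bar B_\ell:[0,T+1]\to[0,1]$. It defines intensities $\bar\lambda_\ell\in[0,1]$ by the same formulas. Since $1-Y_\ell(t)\ge\ee^{-t}$, and likewise for the forecast,
\begin{equation}\label{eq:hazard}
\int_0^t|\lambda_\ell-\bar\lambda_\ell|\le R_0\int_0^t|B_\ell-\bar B_\ell|\qquad(t\le T+1).
\end{equation}
From now on, norms and inner products include a sum over the loans and an integral over $[0,T+1]$.

In the \emph{forecast system}, loans are written down independently with intensities $\bar\lambda_\ell$. For a stopped local policy $\sigma$, let $\bar c(\sigma)$ be the mean of $\mathcal C$ in this system. Let $x_v^\sigma(t)$ be the probability that $v$ has failed by time $t$ there. We claim that in the true system
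\begin{equation}\label{eq:gronwall}
\E_\sigma\mathcal C\le\bar c(\sigma)+R\,\|Qx^\sigma-\bar B\|_1+R\sqrt\eta\,n .
\end{equation}

Construct both systems by thinning the same unit rate Poisson processes, with the same private seeds. Let $r_v(t)$ be the probability that the two histories of write-down times of $v$ differ by time $t$. Then
\[
r_v(t)\le\sum_{\ell\in L_v}\int_0^t\E|\lambda_\ell-\bar\lambda_\ell| .
\]
Because $\sigma$ is local, equal histories give equal decisions, and failures in the forecast system are independent. Hence
\[
\sum_\ell\E|B_\ell(t)-\bar B_\ell(t)|\le d\sum_wr_w(t)
+\sum_\ell\Bigl(\sum_wQ_{\ell w}^2\Bigr)^{1/2}
+\sum_\ell\bigl|(Qx^\sigma(t))_\ell-\bar B_\ell(t)\bigr| .
\]
The middle term is at most $\sqrt{d\eta}\,n$. By \eqref{eq:hazard} and Gronwall's inequality,
\[
\sum_vr_v(T+1)\le R_1\bigl(\|Qx^\sigma-\bar B\|_1+\sqrt\eta\,n\bigr).
\]
Each $\mathcal C_v$ is at most $3d^3$ and is determined by the history and seed of $v$. This proves \eqref{eq:gronwall}.

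\emph{Step 3: time-dependent prices.} With the same constant $R$, define
\[
\Psi(\bar B)=\inf_\sigma\bigl\{\bar c(\sigma)+R\,\|Qx^\sigma-\bar B\|_1\bigr\},
\]
where $\sigma$ ranges over stopped local policies. Private randomization makes the set of pairs $(\bar c(\sigma),x^\sigma)$ convex. Write the penalty as the maximum of $\langle q,Qx^\sigma-\bar B\rangle$ over the weak-$*$ compact set $\{\|q\|_\infty\le R\}$. By the minimax theorem \cite{Si}, one such $q$ satisfies
\[
\Psi(\bar B)=\inf_\sigma\bigl\{\bar c(\sigma)+\langle q,Qx^\sigma\rangle\bigr\}-\langle q,\bar B\rangle .
\]
This infimum separates over the banks. In the problem of bank $v$, failure at time $t$ costs
\[
\pi_v(t)=b_v+\int_t^{T+1}\sum_\ell Q_{\ell v}\,q_\ell(s)\,ds .
\]
For $v\in\mathcal D_0$ the value is $\pi_v(0)$. For the other banks, let $F_v$ solve
\[
-\partial_tF_v(t,S)=\sum_{\ell\in S}\bar\lambda_\ell(t)\Delta_\ell(t,S),\qquad F_v(T+1,S)=0 .
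\]
Here, with $z=z(S,\ell)$, the quantity $\Delta_\ell(t,S)+F_v(t,S)$ equals
\[
\begin{cases}
F_v(t,S\setminus\ell)&\text{if }t\le T,\ z=0,\\
\min\{Kz+F_v(t,S\setminus\ell),\ \pi_v(t)\}&\text{if }t\le T,\ z>0,\\
Kz+Ka_\ell+F_v(t,S\setminus\ell)&\text{if }t>T.
\end{cases}
\]
The system is Lipschitz with bounded coefficients, so it has a unique solution, and $|\Delta_\ell|\le R_2$.

As in Lemma \ref{lem:path}, track the payment so far plus $F_v$ while $v$ is alive. This quantity has drift $-\sum_{\ell\in S}\bar\lambda_\ell\Delta_\ell$, and it jumps by at least $\Delta_\ell$ at the write-down of $\ell$, with equality for minimizing decisions. In the forecast system this shows that $F_v(0,L_v)$ is the value of the problem of bank $v$. In the true system under $\mu_0$, summing over $v$ gives
\[
\mathcal C+\langle q,B\rangle\ge\Psi(\bar B)+\langle q,\bar B\rangle+M_{\bar B}-R_2\|\lambda-\bar\lambda\|_1 ,
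\]
where
\[
M_{\bar B}=\sum_v\sum_{\ell\in L_v}\int_0^{T+1}\one\{t\le\tau_v\}\,\Delta_\ell\bigl(t,S_v(t-)\bigr)\,d(N_\ell-\Lambda_\ell).
\]
By \eqref{eq:hazard},
\begin{equation}\label{eq:forecast}
\mathcal C\ge\Psi(\bar B)+M_{\bar B}-R_3\|B-\bar B\|_1 .
\end{equation}
Lemma \ref{lem:exp}, with $H=T+1$, gives $\E\exp(\beta M_{\bar B})\le\exp(R_4\beta^2n)$ for all real $\beta$.

\emph{Step 4: few forecasts suffice.} Let $\mathcal B$ be the set of all families $B$ that arise from vectors $\tau\in[0,\infty]^n$. Each of them is a forecast. Take independent Brownian motions $\omega_\ell$. The Gaussian process
\[
\sum_\ell\int_0^{T+1}B_\ell\,d\omega_\ell
=\sum_w\sum_\ell Q_{\ell w}\bigl(\omega_\ell(T+1)-\omega_\ell(\tau_w\wedge(T+1))\bigr)
\]
has canonical distance $\|B-B'\|_2$. Maximizing over each $\tau_w$ separately, the reflection principle bounds its expected supremum by
\[
\sqrt{T+1}\,\sum_w\Bigl(\sum_\ell Q_{\ell w}^2\Bigr)^{1/2}\le\sqrt{(T+1)\eta}\;n .
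\]
Let $\mathcal N$ be a maximal $\eta^{1/4}\sqrt n$-separated subset of $\mathcal B$. By Lemma \ref{lem:sud}, $\log|\mathcal N|\le R_5\sqrt\eta\,n$. The exponential moment bound of Step 3 then gives
\[
\E\max_{\bar B\in\mathcal N}(-M_{\bar B})\le2\sqrt{R_4n\log|\mathcal N|}\le R_6\eta^{1/4}n .
\]
By maximality and the Cauchy--Schwarz inequality, the realized $B$ is within $\sqrt{d(T+1)}\,\eta^{1/4}n$ of some $\bar B\in\mathcal N$ in $\|\cdot\|_1$. Apply \eqref{eq:forecast} to that $\bar B$ and take expectations:
\[
\min_{\bar B\in\mathcal N}\Psi(\bar B)\le\E_{\mu_0}\mathcal C+R_7\eta^{1/4}n .
\]

Choose a minimizing $\bar B$, and a policy $\sigma$ within $\varepsilon n$ of the infimum that defines $\Psi(\bar B)$. By \eqref{eq:stopped} and \eqref{eq:gronwall},
\[
J(\sigma)\le V+(2+2d^3)\varepsilon n+R_8\eta^{1/4}n .
\]
Take $\eta$ so small that $R_8\eta^{1/4}\le\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(3+2d^3)$ completes the proof.
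\end{proof}

\part{Examples}\label{part:ex}

\section{The set up}

In both examples $K=1$, and half of the banks fail initially. Every other bank has zero equity, failure cost $4$, a small loan of size $1$ and a large loan of size $10$. A loan that is not safe is owed by a uniformly chosen initially failed bank. The surviving banks do not interact, so the optimal cost can be computed one bank at a time.

\section{Abandoning a rescued bank can be optimal}

Let each loan be safe with probability $\frac12$, and let all delays have the same law. Assumption \ref{as:hom} then holds, with horizon $\frac12$ and price $4$. The large loss is never covered, since $10>4$.

Suppose that the small loss comes first. Let $u\in(0,\frac12)$ be the conditional probability that the large one follows. Covering the small loss costs $1+4u<4$ in expectation, so it is covered. With probability $\frac18$ the bank is thus rescued and later abandoned. A policy that never abandons pays at least $\min\{4,1+10u\}>1+4u$ in the same situation, and so loses an amount of order $n$.

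\section{The order of losses matters for general loan books}

Now let the small loan be lost for certain, and let the large one be safe with probability $\frac12$. Give one loan a delay uniform on $[0,1]$ and the other a delay uniform on $[1,2]$.

If the large loan has the shorter delay, the optimal cost per initially surviving bank is $\frac12\cdot4+\frac12\cdot1=\frac52$. If the small loan has the shorter delay, it is $1+\frac12\cdot4=3$. The two systems have the same $Q$, and its Frobenius norm is bounded. Hence no formula that ignores the delays can replace \eqref{eq:PP} once Assumption \ref{as:hom} is dropped.

\part{Summary}

For independent debtors and homogeneous loan books, intervention under partial information reduces to one stopping problem per bank, up to the error in Theorem \ref{thm:main}. The network enters that problem through a horizon and a price. The resulting policy covers shortfalls up to a rising cap. For bounded books with a safe share bounded below, its excess cost is $O(\sqrt n\,\|P\|_F)$, and this order is sharp. For general loan books with bounded balance sheets and exponential delays, local policies are optimal up to $o(n)$ when the prior has Frobenius norm $o(\sqrt n)$.

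Three limitations remain. Independence across loans leaves the total borrowing of each bank random, so priors conditioned on exact totals, including the configuration model itself, are not covered. When the safe share vanishes, we prove an error $o(n)$ but not the sharp order. Finally, Theorem \ref{thm:general} gives neither an explicit policy nor a sharp rate.

\appendix
\part{Appendix}

\section{Gaussian comparison theorems}

\begin{lem}[Talagrand \cite{Ta}; see {\cite[Corollary 8.6.3]{Ve}}]\label{lem:tal}
Let $(Z_\theta)_{\theta\in\Theta}$ be a separable centered process indexed by a bounded set $\Theta\subset\mathbb R^N$. Suppose that
\[
\E\exp\bigl(\lambda(Z_\theta-Z_{\theta'})\bigr)\le\exp\bigl(\lambda^2\sigma^2\|\theta-\theta'\|_2^2\bigr)
\]
for all real $\lambda$ and all $\theta,\theta'\in\Theta$. Then $\E\sup_\theta Z_\theta\le C\sigma\,\E\sup_\theta\langle\zeta,\theta\rangle$, where $\zeta$ is a standard Gaussian vector and $C$ is universal.
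\end{lem}

\begin{lem}[Sudakov; see {\cite[Theorem 7.4.1]{Ve}}]\label{lem:sud}
Let $(Z_1,\dots,Z_N)$ be a centered Gaussian vector with $\E(Z_i-Z_j)^2\ge r^2$ for $i\ne j$. Then $r\sqrt{\log N}\le C\,\E\max_iZ_i$, where $C$ is universal.
\end{lem}

\section{An exponential inequality}

The following is a continuous time form of an argument in \cite{BT}.

\begin{lem}\label{lem:exp}
Let $N_\ell$ and $\Lambda_\ell$ be as in Lemma \ref{lem:clock}. Let $\varphi_\ell$ be predictable processes with $|\varphi_\ell|\le c_\ell$ and $\int\one\{\varphi_\ell\ne0\}\,d\Lambda_\ell\le H$, for constants $c_\ell$ and $H$. Then $M=\sum_\ell\int\varphi_\ell\,d(N_\ell-\Lambda_\ell)$ satisfies
\[
\E\,\ee^{\lambda M}\le\exp\Bigl(\frac{\lambda^2(1+H)}2\sum_\ell c_\ell^2\Bigr)\qquad(\lambda\in\mathbb R).
\]
\end{lem}

\begin{proof}
By scaling we may take $\lambda=1$. Put $\psi_\ell=\varphi_\ell-\varphi_\ell^2/2$. The compensators are continuous and there are no common jumps, so
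\[
\exp\Bigl(\sum_\ell\int_0^t\psi_\ell\,dN_\ell-\sum_\ell\int_0^t(\ee^{\psi_\ell}-1)\,d\Lambda_\ell\Bigr)
\]
is a nonnegative local martingale. Its final value has mean at most one.

For all real $u$ we have $\ee^{u-u^2/2}\le1+u+u^2/2$. For $u\ge0$ this follows from $u-u^2/2\le\log(1+u)$, and for $u\le0$ from $\ee^u\le1+u+u^2/2$. The final value is therefore at least
\[
\exp\Bigl(M-\frac12\sum_\ell\int\varphi_\ell^2\,d(N_\ell+\Lambda_\ell)\Bigr).
\]
Each $N_\ell$ jumps at most once, so $\int\varphi_\ell^2\,d(N_\ell+\Lambda_\ell)\le(1+H)c_\ell^2$.
\end{proof}

\end{document}
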